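# Finding a weighted vote of n labeling rules that beats a coin flip is hard at noise rate $n^{-1+\varepsilon}$, unless NP has randomized quasi-polynomial algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Labeling rules reduce the cost of data labeling, and rules that disagree are commonly combined by a weighted vote. If some vote of $n$ rules labels every tuple correctly, linear programming finds one. This paper studies how much noise can be tolerated before this ability is lost. Fix $\varepsilon\in(0,1)$, let $\delta=\varepsilon/400$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(N^{O(\log N)})$. Suppose that all true labels are known and that some vote fails on at most an $n^{-1+\varepsilon}$ fraction of the tuples. We prove that no polynomial-time algorithm can always find a vote whose advantage over a coin flip exceeds $n^{-\delta}$. The same holds if the algorithm may output any function of $n^{\delta}$ votes. The exponent $-1$ is optimal, since an argument of Kearns and Li handles noise rate $O(\log n/n)$. Under the same assumption, this locates the noise threshold for proper weak agnostic learning of halfspaces over the Boolean cube, up to a factor $n^{o(1)}$. The proof combines a monotone formula with very sparse certificates and a recursive random test, in which the noise terms at one level are absorbed by the signal of the next.

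**Keywords** Data labeling · Labeling rules · Weighted vote · Agnostic learning · Hardness of approximation

## 1 Introduction

Machine learning and data integration need large labeled datasets, and paying for one label per tuple is expensive. A *labeling rule* labels many tuples at once, but automatically generated rules are noisy. Yang et al. [24] proposed CrowdGame, which asks a crowd to validate rules and check tuples, and then selects rules with large coverage and few errors. When selected rules disagree, CrowdGame follows the most accurate one. Systems such as Snorkel [21] learn a weight for every rule. Following the highest-ranked rule is a special case of such a *weighted vote*.

*Example 1* Consider extracting the `spouse` relation with three rules. The rules $r_1$ (`wife`) and $r_2$ (`wedding`) give label $+1$, and $r_3$ (`brother`) gives label $-1$. Suppose there are four tuples.

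| Tuple | Covered by | True label |
|---|---|---|
| $e_1$ | $r_1$ | $+1$ |
| $e_2$ | $r_1,r_3$ | $-1$ |
| $e_3$ | $r_2,r_3$ | $-1$ |
| $e_4$ | $r_1,r_2,r_3$ | $+1$ |

The vote with weights $(2,2,3)$ labels all four correctly. No ranking of rules does, because $e_2$ and $e_3$ force $r_3$ to rank first among the selected rules, which mislabels $e_4$.

All these systems rest on the expectation that, if the candidate rules contain a nearly perfect labeler, then enough crowd work will reveal a useful one. In this paper we ask how nearly perfect that labeler must be. We give the algorithm every true label, so the only remaining obstacle is computation.

Let $\eta$ be the fraction of tuples on which the best vote of the $n$ rules fails. If $\eta=O(\log n/n)$, an almost perfect vote can be found in polynomial time [17]. If $\eta$ is any positive constant, it is NP-hard to beat a coin flip by a constant [11,14]. With quasi-polynomial reductions, hardness of beating a coin flip is known down to $\eta=2^{-\Omega(\sqrt{\log n})}$ [11]. To our knowledge, all polynomially small rates $\eta=n^{-c}$ with $0<c<1$ were open. We show that all of them are hard, assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(N^{O(\log N)})$.

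There are three challenges. The first is that the good vote may fail on only about $n^{\varepsilon}$ out of about $n$ tuples, so the NP witness needs an extremely sparse encoding. The second is that the usual way to shrink the noise, composing a reduction with itself, multiplies the number of rules by the size of the reduction. That size is far larger than the factor gained. The third is that an unsatisfiable instance must leave *no* useful vote. It is not enough that every vote makes many errors.

Our contributions are as follows.

(1) Under the assumption above, we prove that finding a vote that beats a coin flip is hard at noise rate $n^{-1+\varepsilon}$, for every fixed $\varepsilon\in(0,1)$. The exponent is optimal.

(2) We prove the same for every labeler that is a function of $n^{\varepsilon/400}$ votes. This covers rankings of rules, and boosted ensembles and threshold networks with that many first-layer units.

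(3) We introduce a composition in which the size of the composed object is paid only once. The number of rules grows at each level by the number of *inputs* of a formula, and the noise falls by almost the same factor.

The nearly perfect labeler in our instances is a weighted vote. We do not prove the same hardness when it is promised to be a ranking of rules, or when all rules give one label.

## 2 Problem formulation

### 2.1 Weighted rule generation

Let $\mathcal E$ be a list of $m$ tuples, where tuple $e$ has true label $y_e\in\{-1,+1\}$. As in [24], a rule $r_j$ has a label $L_j\in\{-1,+1\}$ and covers a set $\mathcal C(r_j)$ of tuples. There are $n$ rules.

**Definition 1** (Vote and ensemble) A *vote* is given by real numbers $w_0,w_1,\dots,w_n$. It assigns to tuple $e$ the sign of
$$\mathrm{score}(e)=w_0+\sum_{j:\,e\in\mathcal C(r_j)}w_jL_j ,$$
where sign $0$ leaves $e$ unlabeled. An *ensemble of width $\ell$* assigns to $e$ a value in $\{-1,0,+1\}$ that is an arbitrary function of the signs of $\ell$ votes on $e$.

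Votes are exactly the halfspaces over the $n$ Boolean coverage features. To simulate a ranking, set $w_0=0$, give the $i$th ranked rule weight $2^{-i}$, and give unselected rules weight $0$.

**Definition 2** (Advantage and loss) Suppose a labeler labels $m_+$ tuples correctly, labels $m_-$ wrongly and leaves $m_0$ unlabeled. It *fails* on $m_-+m_0$ tuples. Its *advantage* is $(m_+-m_-)/m$. Its *loss*, for a parameter $\gamma\in[0,1]$, is
$$\Phi=\gamma\, m_0+(1-\gamma)\,m_- .$$

This is the loss of [24] with the true labels known. Labeling nothing has loss $\gamma m$, and flipping coins has expected loss $(1-\gamma)m/2$.

### 2.2 Main results

In Subset Sum of size $k$, we are given nonnegative integers $a_1,\dots,a_k,b<2^k$. The instance is *solvable* if $\sum_{i\in X}a_i=b$ for some $X\subseteq[k]$. Deciding this is NP-complete.

**Theorem 1** *Fix $\varepsilon\in(0,1)$ and let $\delta=\varepsilon/400$. There is a randomized reduction that runs in time $k^{O(\log k)}$ and maps a Subset Sum instance of size $k$ to $n$ rules and $m$ labeled tuples, with $n\le m\le n^{1+\varepsilon}$. With probability at least $0.9$, the following holds.*

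- *If the instance is solvable, some vote with $w_0=0$ and nonnegative weights fails on at most $n^{\varepsilon}$ tuples.*
- *If it is not solvable, every ensemble of width at most $n^{\delta}$ has advantage at most $n^{-\delta}$.*

An algorithm outputs an ensemble as a list of rational votes and a circuit that combines them.

**Corollary 1** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(N^{O(\log N)})$, and fix $\varepsilon,\delta$ as above. Consider inputs in which all true labels are given and some vote fails on at most $n^{-1+\varepsilon}m$ tuples. No randomized polynomial-time algorithm finds on every such input, with probability $2/3$, an ensemble of width at most $n^\delta$ that has advantage above $n^{-\delta}$. The same holds for the goal of loss below $\bigl(\min\{\gamma,\tfrac{1-\gamma}{2}\}-n^{-\delta}\bigr)m$.*

The true labels determine the answer to every tuple check and the exact accuracy of every rule. So the corollary holds for any crowd budget spent on obtaining such answers.

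The following known bound, due in substance to Kearns and Li [17], shows that the exponent cannot be improved.

**Proposition 1** *Fix $C,\tau>0$. Suppose that all true labels are given and some vote fails on at most $\eta m$ tuples, where $\eta\le\min\{1/2,\,C\ln n/n\}$. Then a randomized polynomial-time algorithm finds, with probability $2/3$, a vote that fails on at most $(\tau+\eta)m$ tuples.*

All proofs are in Appendix A.

### 2.3 Overview of the reduction

The reduction has three phases.

**Phase I: A sparse formula** (Sect. 3). We build a monotone formula. If the instance is solvable, it accepts a very small set of inputs. Otherwise it rejects every set of inputs that is not very large.

**Phase II: A random test** (Sect. 4). We place copies of the formula on a tree and sample one *signal* and many *noise* forms, all linear. In the solvable case, some assignment almost always makes the signal dominate the noise. Otherwise, every assignment almost always has a noise form comparable to the signal.

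**Phase III: Rules and tuples** (Sect. 5). We turn a test into two tuples with opposite labels that differ only in the sign of the signal. In the unsolvable case, a vote almost always gives them the same answer.

Table 1 fixes the parameters. We pad the instance so that $k$ is a power of two and is sufficiently large in terms of $\varepsilon$. The integer $c$ is the absolute constant of Lemma 1. Note that $Q=k^{O(\log k)}$ for fixed $\varepsilon$.

**Table 1** Parameters of the reduction

| Symbol | Value | Role |
|---|---|---|
| $d$ | the power of two in $[68/\varepsilon,136/\varepsilon)$ | length of a tag |
| $\beta,\ h,\ q$ | $2kd,\ \ \beta^{d},\ \ \beta^{d+1}$ | expander parameters |
| $R$ | $q^{d+1}$ | number of formula inputs |
| $\rho$ | $1/(2\beta^{d})$ | density of inputs that is rejected |
| $t$ | $c(d+1)\log_2k$ | depth of the tree |
| $Q$ | $q^{t}=R^{c\log_2k}$ | bound on the formula size |

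## 3 A formula with sparse certificates

### 3.1 Tags

Let $E$ be an irreducible polynomial of degree $k$ over $\mathbb F_q$. For a polynomial $f$ of degree less than $k$ and $y\in\mathbb F_q$, let
$$\Gamma_y(f)=\bigl(f(y),\,(f^{h}\bmod E)(y),\,\dots,\,(f^{h^{d-1}}\bmod E)(y)\bigr)\in\mathbb F_q^d .$$
The *tags* of $f$ form the set $\Gamma(f)=\{(y,\Gamma_y(f)):y\in\mathbb F_q\}$. They lie in $\Sigma=\mathbb F_q\times\mathbb F_q^d$, which has size $R$.

**Fact 1** (Guruswami, Umans and Vadhan [15, Theorem 3.3]) *Any $K\le h^d$ distinct polynomials of degree less than $k$ have at least $\bigl(q-(k-1)(h-1)d\bigr)K$ distinct tags in total.*

With our parameters this is at least $qK/2$. We identify $X\subseteq[k]$ with the polynomial $\sum_{i\in X}Y^{i-1}$. Both $q$ and $h$ are powers of two, so each $\Gamma_y$ is *additive*: $\Gamma_y(X\cup X')=\Gamma_y(X)+\Gamma_y(X')$ for disjoint $X$ and $X'$.

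### 3.2 Construction

The formula has one input $z_{y,\tau}$ for each element $(y,\tau)$ of $\Sigma$. We identify an assignment with the set $Z\subseteq\Sigma$ of true inputs. A small set $Z$ contains the tags of only a few subsets $X$. The formula recovers them by divide and conquer, naming each by a short key.

Fix a prime $p$. The *key* of $X$ is $\mathrm{key}(X)=\sum_{i\in X}2^i\bmod p$. A *probe* $\pi$ is one of the maps $\Gamma_y$, or the map $\pi_*(X)=\sum_{i\in X}a_i\bmod p$. Keys and probes are additive.

Split $[k]$ recursively into halves, and call the resulting intervals *dyadic*. For a dyadic interval $I$, a key value $u$, a probe $\pi$ and a probe value $\tau$, we define a formula $G_I(u,\pi,\tau)$. If $|I|=1$, let
$$G_I(u,\pi,\tau)=\bigvee_{X\subseteq I:\ \mathrm{key}(X)=u,\ \pi(X)=\tau}\ \ \bigwedge_{y\in\mathbb F_q}z_{y,\Gamma_y(X)} ,$$
where an empty disjunction is false. If $I$ has halves $I_0$ and $I_1$, let
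$$H_I(u_0,u_1,\pi,\tau)=\bigvee_{\tau_0+\tau_1=\tau}G_{I_0}(u_0,\pi,\tau_0)\wedge G_{I_1}(u_1,\pi,\tau_1),$$
$$G_I(u,\pi,\tau)=\bigvee_{u_0+u_1=u}\Bigl(H_I(u_0,u_1,\pi,\tau)\wedge\bigwedge_{y\in\mathbb F_q}\ \bigvee_{\tau'\in\mathbb F_q^d}\bigl(z_{y,\tau'}\wedge H_I(u_0,u_1,\Gamma_y,\tau')\bigr)\Bigr).$$
Finally, with $p$ ranging over the first $2kR^2$ primes and $G$ built for that prime, let
$$F=\bigwedge_p\ \bigvee_{u\in\mathbb Z_p}G_{[k]}(u,\pi_*,b\bmod p).$$
Every repeated subformula is written out again, so $F$ is a tree. Many leaves may read the same input.

**Lemma 1** *For an absolute constant $c$, the formula $F$ has at most $Q=R^{c\log_2k}$ vertices.*

*(a) If the instance is solvable, $F(Z^*)=1$ for some $Z^*$ with $|Z^*|\le q^2$.*

*(b) If it is not solvable, $F(Z)=0$ whenever $|Z|<\rho R$.*

## 4 A recursive random test

### 4.1 Linear forms of a formula

Give each vertex $g$ of $F$ a real variable $\xi_g$, and call the output vertex $\mathrm{top}$. The *gate forms* are

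- $\xi_g-\xi_{g'}$, for each AND gate $g$ and each child $g'$ of $g$;
- $\xi_g-\sum_{g'\text{ child of }g}\xi_{g'}$, for each OR gate $g$.

This is a standard way to turn a formula into a span program [3,16].

**Lemma 2** *(a) If $F(Z)=1$, there is a $0/1$ assignment with $\xi_{\mathrm{top}}=1$ in which all gate forms vanish, as do all leaves reading inputs outside $Z$.*

*(b) Suppose $F(Z)=0$. If all gate forms, and all leaves reading inputs outside $Z$, have absolute value at most $\lambda$, then $|\xi_{\mathrm{top}}|\le Q\lambda$.*

### 4.2 Composition

An *address* is a string $\nu$ over $\Sigma$ of length less than $t$. Each address has its own copy of $F$, with variables $\xi_{\nu,g}$. No equation links different addresses. There are at most $R^t=Q^{d+1}$ addresses, and hence at most $Q^{d+2}$ variables.

**Algorithm 1: RandomTest**

*Output:* a signal form $s$ and a list $\mathcal A$ of noise forms.

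Start with $s=0$ and $\mathcal A$ empty, and visit the empty address. To visit $\nu$:

1. Draw $q$ elements of $\Sigma$ independently and uniformly. Let $S_\nu$ be the set drawn.
2. Add $\xi_{\nu,\mathrm{top}}$ to the sum $s$.
3. Put all gate forms of $\nu$ into $\mathcal A$.
4. Put the form $\xi_{\nu,g}$ into $\mathcal A$ for every leaf $g$ that reads an input in $S_\nu$.
5. If $|\nu|<t-1$, visit $\nu z$ for every $z\in S_\nu$.

In the solvable case, a sampled leaf that is nonzero is outweighed by the signal of the child address below it. The test then fails only if this happens $t$ times in succession. In the unsolvable case, any nonzero signal needs either a violated gate form or many large leaves, and the sample finds one of them.

The test visits at most $Q$ addresses. Every form has coefficients $\pm1$ on at most $Q$ distinct variables, all belonging to visited addresses. The forms in $\mathcal A$ have at most $3Q^2$ variable occurrences in total.

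**Lemma 3** *(a) If the instance is solvable, there is a nonnegative assignment $\xi^*$, with value $1$ at the output of the empty address, such that*
$$\Pr\Bigl[s(\xi^*)>Q^{10}\sum_{\varphi\in\mathcal A}|\varphi(\xi^*)|\Bigr]\ge1-Q^{2-d}.$$

*(b) If it is not solvable, every real assignment $\xi$ satisfies*
$$\Pr\Bigl[|s(\xi)|\le Q^2\max_{\varphi\in\mathcal A}|\varphi(\xi)|\Bigr]\ge1-Qe^{-k}.$$

Thus there are at most $Q^{d+2}$ variables, and the failure probability in (a) is at most $Q^{2-d}$. The two exponents differ in size by a constant that does not depend on $d$. This is the source of the rate $n^{-1+\varepsilon}$.

## 5 From tests to rules and tuples

### 5.1 Rules

Make $Q^{56}$ *copies* of each variable. For each copy $i$, create a rule $r_i^+$ with label $+1$ and a rule $r_i^-$ with label $-1$. This gives at most $2Q^{d+58}$ rules. Add rules that cover nothing until $n=Q^{d+59}$.

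A vector $x$ with entries in $\{-1,0,1\}$, indexed by the copies, describes a tuple. The tuple is covered by $r_i^+$ if $x_i=1$ and by $r_i^-$ if $x_i=-1$.

### 5.2 Tuples

To *realize* a form, replace each of its variables by an independent, uniformly random copy of that variable. The result is a vector indexed by the copies.

**Algorithm 2: TuplePair**

*Output:* two tuples with opposite true labels.

1. Run Algorithm 1, and realize $s$ as a vector $\tilde s$.
2. Realize every form in $\mathcal A$ independently $Q^{10}$ times. Each result is a *noise vector*.
3. For every variable of every visited address, repeat $Q^{25}$ times: draw two independent uniform copies $i,i'$ of it, and add the noise vector $\mathbf 1_i-\mathbf 1_{i'}$.
4. If some copy was drawn twice in Steps 1–3, discard all noise vectors. In that case, let $\tilde s$ be the unit vector of the first copy of the output variable of the empty address.
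5. Let $v_1,v_2,\dots$ be the noise vectors, and draw independent uniform signs $\sigma_1,\sigma_2,\dots$. Output
$$x^+=\tilde s+\sum_j\sigma_jv_j\ \text{ with label }+1,\qquad x^-=-\tilde s+\sum_j\sigma_jv_j\ \text{ with label }-1 .$$

After Step 4 the vectors have disjoint supports, so $x^+$ and $x^-$ do describe tuples. A vote *splits* the pair if it has different signs on the two tuples.

**Lemma 4** *(a) If the instance is solvable, some vote with $w_0=0$ and nonnegative weights labels both tuples correctly with probability at least $1-Q^{2-d}$.*

*(b) If it is not solvable, every vote splits the pair with probability at most $16Q^{-2}$.*

The reduction of Theorem 1 outputs $Q^{d+65}$ independent pairs. An ensemble gains nothing on a pair that none of its votes splits. For this reason the function that combines the votes can be arbitrary.

## 6 Related work

**Labeling rules.** Yang et al. [24] introduce the loss used here. They prove NP-hardness of the two task selection problems in their game and give greedy algorithms for them. Snorkel [21] learns how to combine conflicting rules. Selecting rules that all give one label is closely related to positive-negative partial set cover [20], for which Chlamtáč, Makarychev and Vakilian [6] give an $\tilde O(n^{1/3})$ approximation. Our work concerns rules with both labels, combined by weights.

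**Learning halfspaces with noise.** Arora et al. [2] and Amaldi and Kann [1] study the ratio to which the number of violated linear relations can be approximated. They obtain hardness factors up to $2^{\log^{1-\varepsilon}n}$ under quasi-polynomial reductions, and self-composition of a gap reduction appears in [2]. A ratio bound alone does not exclude a labeler with small error.

The closest results to ours are those of Feldman, Gopalan, Khot and Ponnuswami [11] and Guruswami and Raghavendra [14], quoted in Sect. 1. We take from them the ideas of adding equations with random signs and of applying anti-concentration. Later work treats more restricted targets [12] or richer hypotheses, such as polynomial thresholds [4] and functions of several halfspaces [18].

Daniely [7], Diakonikolas et al. [9] and Tiegel [22] prove hardness for arbitrary hypotheses. They use average-case or lattice assumptions, and their noise rates are larger than any inverse polynomial. These results are incomparable with ours.

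**Sparse certificates for monotone functions.** Umans [23] encodes witnesses by their neighborhoods in a disperser to obtain large gaps. Marx [19] uses perfect hashing to let a monotone circuit process inputs of small weight, and the parameterized problem is studied further in [13]. Section 3 builds on both ideas, using the expanders of [15]. It needs a formula rather than a circuit, because Lemma 2 relies on the tree structure.

## 7 Conclusion and future work

We have studied how much noise can be tolerated when labeling rules are combined by a weighted vote. At noise rate $O(\log n/n)$, an almost perfect vote can be found efficiently. At rate $n^{-1+\varepsilon}$, no efficient algorithm can always find a vote or a narrow ensemble that beats a coin flip, unless NP has randomized $N^{O(\log N)}$-time algorithms.

Three questions remain. The first is to weaken the assumption to $\mathrm{NP}\ne\mathrm{RP}$, for which a polynomial-size formula in Lemma 1 would suffice. The second is whether the result holds when the nearly perfect labeler is a ranking of rules; our vote relies on exact cancellation. The third is whether unrestricted models can tolerate more noise than ensembles of votes.

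## A Proofs

### A.1 Proof of Lemma 1

**Size.** The primes used are at most $(2kR^2)^2\le R^6$, so all key and probe values range over sets of size at most $R^6$. Each $G_I$ therefore consists of $R^{O(1)}$ vertices and $R^{O(1)}$ subformulas for the halves of $I$, with absolute constants. There are $\log_2k$ levels of recursion, which gives the bound. The formula can be built in time polynomial in $Q$.

Fix $Z$. Say that $X\subseteq I$ is *supported at $I$* if $\Gamma(X\cap I')\subseteq Z$ for every dyadic interval $I'\subseteq I$.

**Part (a).** We claim that if $X$ is supported at $I$, then $G_I(\mathrm{key}(X),\pi,\pi(X))$ is true for every prime and every probe $\pi$. For $|I|=1$ this is immediate.

Otherwise, $X_0=X\cap I_0$ and $X_1=X\cap I_1$ are supported at $I_0$ and $I_1$. Let $u_0,u_1$ be their keys. By induction and additivity, $H_I(u_0,u_1,\pi',\pi'(X))$ is true for every probe $\pi'$. All inputs $z_{y,\Gamma_y(X)}$ are true as well, so the disjunct for $(u_0,u_1)$ is true. This proves the claim.

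Now let $X^*$ be a solution, and let $Z^*$ be the union of the sets $\Gamma(X^*\cap I)$ over all dyadic $I$. Then $|Z^*|\le(2k-1)q\le q^2$. The set $X^*$ is supported at $[k]$, so $F(Z^*)=1$.

**Part (b).** Let $|Z|<\rho R=(q/2)h^d$, and put $T=\{X\subseteq[k]:\Gamma(X)\subseteq Z\}$. By Fact 1, $|T|<h^d\le R$. Consider the integers
$$\sum_{i\in X}2^i-\sum_{i\in X'}2^i\quad(\{X,X'\}\subseteq T,\ X\ne X'),\qquad\qquad\sum_{i\in X}a_i-b\quad(X\in T).$$
There are fewer than $R^2$ of them. They are nonzero, because the instance is not solvable, and each has absolute value below $2^{2k}$. So fewer than $2kR^2$ primes divide any of them. Fix a prime $p$ in our list that divides none. For this prime, the key is injective on $T$, and $\pi_*(X)\ne b\bmod p$ for all $X\in T$.

We claim that if $G_I(u,\pi,\tau)$ is true, then some $X$ supported at $I$ has $\mathrm{key}(X)=u$ and $\pi(X)=\tau$. For $|I|=1$ this is immediate.

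Otherwise, take a pair $(u_0,u_1)$ whose disjunct is true. By induction, whenever $H_I(u_0,u_1,\pi',\tau')$ is true, there are sets $X_0,X_1$ supported at $I_0,I_1$, with keys $u_0,u_1$, such that $\pi'(X_0\cup X_1)=\tau'$. Supported sets belong to $T$, so the keys determine $X_0$ and $X_1$. The same set $X=X_0\cup X_1$ therefore serves for all $\pi'$ and $\tau'$.

The first conjunct gives $\pi(X)=\tau$. The conjunct for $y$ gives $(y,\Gamma_y(X))\in Z$. Thus $X$ is supported at $I$, and its key is $u$. This proves the claim.

If $F(Z)=1$, the claim yields $X\in T$ with $\pi_*(X)=b\bmod p$, a contradiction. ∎

### A.2 Proof of Lemma 2

(a) Mark the output vertex. Recursively mark all children of a marked AND gate, and one true child of a marked OR gate. All marked vertices are true under $Z$. The indicator of the marked vertices has the required properties.

(b) Let $\mathrm{size}(g)$ be the number of vertices in the subformula at $g$. We show by induction that $|\xi_g|\le\mathrm{size}(g)\lambda$ for every vertex $g$ that is false under $Z$.

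A false leaf reads an input outside $Z$, so the bound holds by assumption. A false AND gate has a false child $g'$, and $|\xi_g|\le|\xi_{g'}|+\lambda$. All children of a false OR gate are false, and $|\xi_g|\le\sum_{g'}|\xi_{g'}|+\lambda$. The output vertex is false, so the result follows. ∎

### A.3 Proof of Lemma 3

**Part (a).** Take $Z^*$ from Lemma 1(a), and let $\zeta$ be the $0/1$ assignment that Lemma 2(a) gives for it. Call an address *active* if all its symbols lie in $Z^*$. Define
$$\xi^*_{\nu,g}=\begin{cases}Q^{13|\nu|}\,\zeta_g&\text{if }\nu\text{ is active},\\0&\text{otherwise.}\end{cases}$$
All gate forms vanish at $\xi^*$.

Call the test *unlucky* if some visited active address $\nu$ of length $t-1$ has $S_\nu\cap Z^*\neq\emptyset$. Each fixed symbol lies in a given $S_\nu$ with probability at most $q/R$, independently for different addresses. A union bound over $(Z^*)^t$ shows that the test is unlucky with probability at most
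$$\bigl(|Z^*|\,q/R\bigr)^t\le q^{(2-d)t}=Q^{2-d}.$$

Suppose the test is not unlucky. Let $j$ be the largest length of a visited active address. It exists because the empty address is active. Then $s(\xi^*)\ge Q^{13j}$.

A form in $\mathcal A$ that is nonzero at $\xi^*$ must be a leaf of a visited active address $\nu$, reading some $z\in S_\nu\cap Z^*$. Since the test is not unlucky, $|\nu|<t-1$. So $\nu z$ is visited and active, and $|\nu|\le j-1$. There are at most $Q^2$ such forms. Hence
$$Q^{10}\sum_{\varphi\in\mathcal A}|\varphi(\xi^*)|\le Q^{12}\cdot Q^{13(j-1)}<s(\xi^*).$$

**Part (b).** Fix $\xi$. For an address $\nu$ and $z\in\Sigma$, let $\mu_\nu(z)$ be the largest value of $|\xi_{\nu,g}|$ over the leaves $g$ that read $z$, or $0$ if there is no such leaf. Let $\lambda_\nu$ be the $(\rho R)$th largest of the $R$ numbers $\mu_\nu(z)$.

At least a $\rho$ fraction of the symbols have $\mu_\nu(z)\ge\lambda_\nu$. The set $S_\nu$ misses all of them with probability at most $e^{-\rho q}=e^{-kd}\le e^{-k}$, and $S_\nu$ is drawn after $\nu$ is reached. At most $Q$ addresses are visited. So, except with probability $Qe^{-k}$, every visited $\nu$ samples such a symbol.

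Assume this, and put $\lambda=\max_{\varphi\in\mathcal A}|\varphi(\xi)|$. Then $\lambda\ge\lambda_\nu$ for every visited $\nu$.

The set $Z=\{z:\mu_\nu(z)>\lambda_\nu\}$ has fewer than $\rho R$ elements, so $F(Z)=0$ by Lemma 1(b). At address $\nu$, all gate forms and all leaves reading inputs outside $Z$ have absolute value at most $\lambda$. Lemma 2(b) gives $|\xi_{\nu,\mathrm{top}}|\le Q\lambda$. Summing over the visited addresses gives $|s(\xi)|\le Q^2\lambda$. ∎

### A.4 Proof of Lemma 4

Consider a vote that gives weights $w_i^+$ and $w_i^-$ to $r_i^+$ and $r_i^-$, and put $W_i=(w_i^++w_i^-)/2$. Then
$$\mathrm{score}(x)=w_0+\sum_i\tfrac12(w_i^+-w_i^-)\,|x_i|+\langle W,x\rangle .$$
The vectors $\tilde s,v_1,v_2,\dots$ have disjoint supports. So $|x^+_i|=|x^-_i|$, and this value does not depend on the signs $\sigma_j$. Therefore
$$\mathrm{score}(x^\pm)=B+\sum_j\sigma_j\langle W,v_j\rangle\pm\langle W,\tilde s\rangle,\tag{1}$$
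where $B$ is determined by the vote and Steps 1–4.

**Part (a).** Set $w_0=0$. For every copy $i$, let $w_i^+=w_i^-$ be the value of its variable under $\xi^*$. Then $B=0$.

If Step 4 discards the noise, the two scores are $+1$ and $-1$. Otherwise, the vectors from Step 3 contribute zero, and the other noise vectors contribute at most $Q^{10}\sum_\varphi|\varphi(\xi^*)|$ in absolute value. Moreover $\langle W,\tilde s\rangle=s(\xi^*)$. The claim follows from Lemma 3(a).

**Part (b).** Fix a vote. For each variable $V$, let $\xi_V$ be a median of the values $W_i$ over its copies. Let $\theta_V$ be the least $\theta\ge0$ with
$$\Pr_i\bigl[|W_i-\xi_V|>\theta\bigr]\le Q^{-14},$$
where $i$ is a uniform copy of $V$. By minimality, $\Pr_i[|W_i-\xi_V|\ge\theta_V]\ge Q^{-14}$.

Given $i$, an independent copy $i'$ lies at the median or on its opposite side with probability at least $1/2$. Hence
$$\Pr_{i,i'}\bigl[|W_i-W_{i'}|\ge\theta_V\bigr]\ge Q^{-14}/2 .\tag{2}$$

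After Algorithm 1 has run, put $\lambda=\max_{\varphi\in\mathcal A}|\varphi(\xi)|$. Let $V^*$ maximize $\theta_V$ over the variables of visited addresses, and put $\theta=\theta_{V^*}$. We use four events.

1. *$|s(\xi)|\le Q^2\lambda$.* By Lemma 3(b), this fails with probability at most $Qe^{-k}\le Q^{-2}$.
2. *Every copy $i$ drawn in Steps 1 and 2, for a variable $V$, has $|W_i-\xi_V|\le\theta$.* There are at most $Q+3Q^{12}\le4Q^{12}$ such draws, so this fails with probability at most $4Q^{-2}$.
3. *At least $Q^{10}$ of the vectors $v$ drawn for $V^*$ in Step 3 have $|\langle W,v\rangle|\ge\theta$.* By (2), their number is binomial with mean at least $Q^{11}/2$. By Chebyshev's inequality, the event fails with probability at most $8Q^{-11}\le Q^{-2}$.
4. *No copy is drawn twice.* There are at most $4Q^{12}+2Q^{27}\le3Q^{27}$ draws, each from $Q^{56}$ copies. So this fails with probability at most $5Q^{-2}$.

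Assume that all four events hold. Put $D=|\langle W,\tilde s\rangle|$, so that $D\le Q^2\lambda+Q\theta$. There are two cases.

- If $\lambda\ge2Q\theta$, then $D\le2Q^2\lambda$. Each of the $Q^{10}$ realizations $v$ of a form attaining $\lambda$ has $|\langle W,v\rangle|\ge\lambda-Q\theta\ge\lambda/2$.
- If $\lambda<2Q\theta$, then $D\le3Q^3\theta$. Event 3 supplies $Q^{10}$ noise vectors with $|\langle W,v\rangle|\ge\theta$.

In both cases, at least $Q^{10}$ noise vectors satisfy $|\langle W,v\rangle|\ge D/(4Q^3)$.

If $D=0$, the pair is not split. Otherwise, by (1), a split requires $\sum_j\sigma_j\langle W,v_j\rangle$ to lie in the interval $[-B-D,-B+D]$.

We use Erdős's Littlewood–Offord inequality [10]. It states that if $M$ real numbers have absolute value at least $\mu>0$, then their sum with independent uniform signs lies in a given open interval of length $2\mu$ with probability at most $\binom{M}{\lfloor M/2\rfloor}2^{-M}\le M^{-1/2}$.

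Take $M=Q^{10}$ and $\mu=D/(4Q^3)$, and condition on all other signs. Our interval is covered by $4Q^3+1$ open intervals of length $2\mu$. So the pair is split with conditional probability at most $5Q^3/Q^5=5Q^{-2}$. Adding the four failure probabilities gives $16Q^{-2}$. ∎

### A.5 Proof of Theorem 1

Output $M=Q^{d+65}$ independent pairs, so that $m=2M$. The running time is $Q^{O(d)}=k^{O(\log k)}$.

Since $n=Q^{d+59}$ and $d\ge68/\varepsilon$, we have $Q^{68}\le n^\varepsilon$. In particular, $n\le m\le nQ^7\le n^{1+\varepsilon}$. Since $d+59\le195/\varepsilon$, we also have $n^\delta\le Q^{1/2}$.

**Solvable case.** The vote of Lemma 4(a) fails on some tuple of at most $MQ^{2-d}=Q^{67}$ pairs in expectation. By Markov's inequality, with probability at least $0.9$ it fails on at most $20Q^{67}\le n^\varepsilon$ tuples.

**Unsolvable case.** We first pass from one vote to all votes. The signs of a vote on $m$ tuples are the signs of $m$ linear forms in its $n+1$ weights. They take at most
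$$\sum_{i\le n+1}2^i\binom mi\le(2m+1)^{n+1}$$
patterns. This also bounds the shatter coefficient, on $M$ pairs, of the events "the vote splits the pair".

The Vapnik–Chervonenkis inequality [8, Theorem 12.5] applies to any class of events with shatter coefficient $\Pi$ on $M$ independent samples. It states that some empirical frequency differs from its probability by more than $\alpha$ with probability at most $8\Pi e^{-M\alpha^2/32}$.

Take $\alpha=Q^{-2}$. Then $M\alpha^2=Q^2n$, whereas $\ln\Pi=O(nd\log Q)$, so the bound is below $0.1$. By Lemma 4(b), with probability at least $0.9$, every vote splits at most $17Q^{-2}M$ pairs.

Now take any ensemble of width $\ell\le n^\delta$. If none of its votes splits a pair, the ensemble gives both tuples the same answer, and the pair contributes $0$ to $m_+-m_-$. Every other pair contributes at most $2$. The advantage is therefore at most
$$17\ell Q^{-2}\le17Q^{-3/2}\le Q^{-1/2}\le n^{-\delta}.\qquad∎$$

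### A.6 Proof of Corollary 1

Suppose such an algorithm exists. Apply the reduction of Theorem 1, and run the algorithm for its polynomial time bound. Accept if it returns an ensemble of width at most $n^\delta$ whose advantage exceeds $n^{-\delta}$. This can be checked by evaluating the ensemble on all tuples.

For a solvable instance, the promise holds with probability at least $0.9$, because $n^\varepsilon\le n^{-1+\varepsilon}m$. So we accept with probability at least $0.6$. For an unsolvable instance, we accept with probability at most $0.1$. Repetition places Subset Sum, and hence NP, in $\mathrm{BPTIME}(N^{O(\log N)})$.

For the statement about loss, suppose the advantage is at most $n^{-\delta}$. Then $m_-\ge(m-m_0-n^{-\delta}m)/2$, and so
$$\Phi\ge\gamma m_0+\tfrac{1-\gamma}{2}(m-m_0)-n^{-\delta}m\ge\bigl(\min\{\gamma,\tfrac{1-\gamma}2\}-n^{-\delta}\bigr)m .$$
Any smaller loss thus implies advantage above $n^{-\delta}$. ∎

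### A.7 Proof of Proposition 1

Call a tuple *clean* if the promised vote labels it correctly. Draw $M=O_\tau(n)$ tuples independently and uniformly. All of them are clean with probability at least
$$(1-\eta)^M\ge e^{-2\eta M}=n^{-O(1)}.$$
Conditioned on this event, they are independent uniform clean tuples. Linear programming then finds a vote with $y_e\,\mathrm{score}(e)\ge1$ on all of them.

The failure sets of votes have VC dimension at most $n+1$. For a class of VC dimension $O(n)$, a sample of size $O_\tau(n)$ meets every set of measure above $\tau$ with probability at least $1/2$ [5]. In that case, the vote found fails on at most a $\tau$ fraction of the clean tuples, and hence on at most $(\tau+\eta)m$ tuples in all.

Repeat the trial $n^{O(1)}$ times, and return the vote that fails on the fewest tuples. ∎
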